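\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,framed}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\bits}{\{\pm1\}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\LG}{\mathrm{LocalGain}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\MB}{\textnormal{\textsc{MiniBatchTopDown}}}
\newcommand{\LL}{\textnormal{\textsc{LocalLearner}}}
\newcommand{\Est}{\textnormal{\textsc{Est}}}
\newcommand{\Stest}{S_{\mathrm{test}}}

\title{A short proof that decision tree learnability\\ can be estimated from polylogarithmically many labels}
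\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanc, Gupta, Lange, and Tan showed that minibatch versions of top-down decision tree heuristics achieve error $\opt_s+\eps$ on monotone functions, and that the error of the tree they would build can be estimated from polylogarithmically many labels. We give a short, self-contained proof of these results, for the same algorithms and with slightly smaller sample sizes.

The original analysis follows the algorithm split by split, and treats shallow, medium, and deep splits separately. We examine one moment of the run and one level of the tree. When a deep leaf is split, no shallow leaf has a good split left; and on some shallow level, the splits already made gained little in total. The tree cut off at that level is already accurate. The only result we import is the Chernoff--Hoeffding bound.
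\end{abstract}

\section{Introduction}

This paper concerns \emph{learnability estimation}, a problem posed by Kong and Valiant~\cite{KV18} and Blum and Hu~\cite{BH18}. We hold a learning algorithm and an unlabeled training set. While requesting only a few labels, we want to predict the error that the algorithm would achieve if it had all of them. Such a prediction tells us whether the remaining labels are worth paying for.

\paragraph{Prior work on estimating learnability.}
Early results dealt with linear regression~\cite{KV18}, unions of intervals and nearest neighbors~\cite{BH18}, and Lipschitz functions~\cite{BBG20}. The last of these papers also introduced \emph{active local learning}, in which one evaluates the would-be hypothesis at a single point. Blanc, Gupta, Lange, and Tan~\cite{BGLT20} solved both problems for decision tree heuristics, with a number of labels polylogarithmic in the size of the tree. Our purpose is to simplify their proof.

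\subsection{Top-down decision tree learning}

Heuristics in the family of ID3, C4.5, and CART are specified by an \emph{impurity function}: a concave $\G:[0,1]\to[0,1]$, symmetric about $\frac12$, with $\G(0)=\G(1)=0$ and $\G(\frac12)=1$. A leaf whose mean label is $p$ has impurity $\G(p)$. The heuristic repeatedly makes the split that most reduces the average impurity.

\paragraph{Earlier analyses.}
Kearns and Mansour~\cite{KM99} used the average impurity as a potential function. Blanc, Lange, and Tan~\cite{BLT20} used it to show that, for a monotone target, the greedy tree of size $s^{O(\log s)/\eps^2}$ is within $\eps$ of the best size-$s$ tree. They prove that the $j$-th split gains at least a multiple of $1/j$, and sum the harmonic series. The analysis of minibatches in~\cite{BGLT20} extends this argument, and it is the only earlier proof of the theorems below that we know of. Later work on adversarial noise~\cite{BLMT22} and on product distributions~\cite{SGBH26} also proceeds split by split.

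Trees that are grown a whole level at a time can instead be analyzed level by level. This is done by Klusowski and Tian~\cite{KT24} for CART and C4.5, and by Blanc, Lange, and Tan~\cite{BLT22} for a criterion based on noise sensitivity; the latter note that additive errors in the scores are then harmless. It is also the energy increment argument behind regularity lemmas such as that of Jones~\cite{Jon16}. We borrow this idea. What we add is a way to apply it to the unbalanced trees that best-first growth produces.

\paragraph{Our contributions.}
We reprove all three theorems of~\cite{BGLT20}.
\begin{enumerate}
\item \emph{Minibatch top-down learning.} This is the bulk of the original proof, and our main simplification. One short deterministic lemma (Lemma~\ref{lem:cut}) replaces the three lemmas on shallow, medium, and deep splits, together with the case analysis and dyadic summation that combine them. We also include a proof of the inequality between gain and error that~\cite{BGLT20} imports from~\cite{BLT20}. The training set is smaller by a factor of $\log t$, where $t$ is the size of the tree.
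\item \emph{Active local learning and estimating learnability.} Here we follow the plan of~\cite{BGLT20}, with a shortcut. The size estimate never decreases, so it needs to be checked at only two moments. The required batch size drops from $O(\eta^{-2}\log^2 t\,\log(t/\delta))$ to $O(\eta^{-2}\log t\,\log(1/\delta))$.
\end{enumerate}

\subsection{Formal statements of the results}

\paragraph{Setting.}
The target is a function $f:\bits^d\to\{0,1\}$. It is \emph{monotone} if in each coordinate it is either non-decreasing or non-increasing. The size of a tree is its number of leaves. We write $\error_f(T)=\Pr[T(x)\ne f(x)]$ for uniform $x$, and $\opt_s$ for the least such error among trees of size at most $s$. For a labeled multiset $S$, $\error_S(T)$ is the fraction of $S$ that $T$ misclassifies. Throughout, $\log$ is to base $2$.

\paragraph{Notation.}
We identify a node $v$ with the subcube of inputs that reach it, and write $|v|$ for its depth. A coordinate $i$ is \emph{free} at $v$ if it is not queried above $v$; it then divides $v$ into halves $v_i^+$ and $v_i^-$. The leaf of $T$ containing $x$ is $\ell_T(x)$, and $v\sim T$ denotes a leaf drawn with probability $2^{-|v|}$. Let $\mu_f(v)$ be the mean of $f$ on $v$, and set
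\[
\LG_f(v,i)=\G(\mu_f(v))-\tfrac12\G(\mu_f(v_i^+))-\tfrac12\G(\mu_f(v_i^-)).
\]
For a labeled multiset $B$, let $\mu_B(v)$ be the mean label of its examples in $v$ (say $0$ if there are none), and define $\LG_B$ from $\mu_B$ in the same way. A \emph{minibatch for $v$} consists of $b$ training examples in $v$, drawn uniformly without replacement, or of all of them if there are at most $b$.

The following algorithms are those of~\cite{BGLT20}. In each, $D=\log t+\log\log t$.

\begin{framed}
\noindent $\MB_\G(t,b,S)$, for a labeled training set $S$:

\smallskip
\noindent Start from a single leaf. While the tree has fewer than $t$ leaves:
\begin{enumerate}
\item \emph{Score.} For each leaf $\ell$ with $|\ell|\le D$, take a minibatch $B$ for $\ell$. For each free $i$, give $(\ell,i)$ the score $2^{-|\ell|}\,\LG_B(\ell,i)$.
\item \emph{Split.} For the pair $(\ell,i)$ of highest score, split $\ell$ on $x_i$.
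\end{enumerate}
Finally, label each leaf $\ell$ with the majority label of a minibatch for $\ell$ (ties go to $1$).

\bigskip
\noindent $\LL_\G(t,b,S^\circ,x^\star)$, for an unlabeled training set $S^\circ$:

\smallskip
\noindent Let $X$ consist of $b$ independent uniform points of $\bits^d$, and define the \emph{size estimate}
\[ e(T)=\frac1b\sum_{x\in X}2^{|\ell_T(x)|}. \]
Start from a single leaf. While the size estimate is less than $t$, perform \emph{Score} and \emph{Split} using only the leaves that contain a point of $X\cup\{x^\star\}$. Then label the leaf containing $x^\star$ as above, and output its label. Labels are requested only for the minibatches used.

\bigskip
\noindent $\Est_\G(t,b,S^\circ,\Stest)$, for a labeled test set $\Stest$:

\smallskip
\noindent Output the fraction of $(x,y)\in\Stest$ with $\LL_\G(t,b,S^\circ,x)\ne y$.
\end{framed}

\paragraph{Conventions.}
We take $2\le t\le 2^d$, so that a tree of size $t$ exists, and break ties by a fixed order on pairs $(\ell,i)$. Two further conventions are used in the proofs of~\cite{BGLT20}, and we make them explicit. First, randomness is shared: all runs use the same $X$, and each node has one minibatch for scoring and one for labeling, drawn when first needed and then reused. Second, when $\LL_\G$ with parameter $t$ is compared to $\MB_\G$ stopped at a nearby size $t'$, both use the depth cap $D$ computed from $t$.

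\begin{theorem}[Guarantee for \MB; informal version]\label{thm:mini}
Fix a strongly concave, H\"older continuous impurity function $\G$, and let $f$ be monotone. With
\[
t=s^{\Theta(\log s)/\eps^2},\qquad b=\mathrm{polylog}(t)\cdot\log(d/\delta),
\]
and a training set $S$ of $tb$ uniform random examples, $\MB_\G(t,b,S)$ returns a tree of error at most $\opt_s+\eps$ with probability at least $1-\delta$.
\end{theorem}

In the next two theorems, $f$, $\G$, $S^\circ$, and the minibatches are arbitrary, and $S$ denotes $S^\circ$ labeled by $f$.

\begin{theorem}[Active local learning]\label{thm:local}
Let $\eta,\delta\in(0,\frac12)$ and $b\ge 32\eta^{-2}\log t\,\ln(4/\delta)$. With probability at least $1-\delta$ over $X$, there is a $t'$ with $|t'-t|\le\max(1,\eta t)$ such that the output $T$ of $\MB_\G(t',b,S)$ has the following property. For every $x^\star\in\bits^d$, $\LL_\G(t,b,S^\circ,x^\star)$ returns $T(x^\star)$ and requests $O(b^2\log t)$ labels.
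\end{theorem}

\begin{theorem}[Estimating learnability]\label{thm:est}
On the event of Theorem~\ref{thm:local}, for every test set $\Stest$, the procedure $\Est_\G(t,b,S^\circ,\Stest)$ returns $\error_{\Stest}(T)$ and requests $O(|\Stest|\,b\log t+b^2\log t)$ labels.
\end{theorem}

The maximum in Theorem~\ref{thm:local} only accounts for rounding, since~\cite{BGLT20} treats $\eta t$ as an integer; see Remark~\ref{rem:round}.

\section{Proof overview of Theorem~\ref{thm:mini}}

Write
\[ \gain(v)=\max_{i\text{ free at }v}\LG_f(v,i). \]
As in~\cite{BLT20}, a tree whose leaves have small average gain has error close to $\opt_s$ when they are labeled optimally (Lemma~\ref{lem:osss}). So it suffices to find such a tree $P$ among the \emph{prunings} of the output, that is, the trees obtained from it by turning internal nodes into leaves.

A minibatch determines a local gain only up to an additive error $\gamma$. Near the root, this error is far larger than the scores of deep leaves, so the algorithm may well prefer a useless shallow split to a useful deep one. This is why~\cite{BGLT20} must classify the splits by depth and show that enough of them make progress.

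We do not need any particular split to make progress, because $P$ need not be a tree that the algorithm ever held. Let $h\approx1/\gamma$, and pause the run when it is about to split a leaf of depth about $2h$. That leaf has a tiny score, whatever its minibatch says. It was chosen nonetheless, so every leaf on the first $h$ levels has gain $O(\gamma)$. The internal nodes on these $h$ levels removed at most one unit of impurity in total, so one of the levels removed at most $1/h$. Cutting the paused tree at that level gives $P$.

\section{Proof of Theorem~\ref{thm:mini}}

\begin{definition}
An impurity function $\G$ is \emph{$(C,\alpha)$-H\"older continuous} if $|\G(p)-\G(q)|\le C|p-q|^\alpha$ for all $p,q\in[0,1]$. It is \emph{$\kappa$-strongly concave} if, for all $p,q\in[0,1]$,
\[ \G\big(\tfrac{p+q}2\big)-\tfrac12\G(p)-\tfrac12\G(q)\ge\tfrac\kappa2(p-q)^2 . \]
Here $C,\alpha,\kappa>0$.
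\end{definition}

\begin{theorem}[Formal version of Theorem~\ref{thm:mini}]\label{thm:formal}
Let $f$ be monotone, and let $\G$ be a $\kappa$-strongly concave, $(C,\alpha)$-H\"older continuous impurity function. For $s\ge2$ and $\eps,\delta\in(0,\frac12)$, set
\[
\gamma=\frac{\kappa\eps^2}{6\log^2 s},\qquad h=\lceil1/\gamma\rceil,\qquad \xi=\frac12\Big(\frac{\gamma}{2C}\Big)^{1/\alpha}.
\]
Let $t\ge4^h$, $b\ge b_0$, and $n\ge tb_0$, where
\[
b_0=\frac{40}{\xi^2}\ln\frac{30t^2d}{\delta}=160\Big(\frac{144\,C^2\log^4s}{\kappa^2\eps^4}\Big)^{1/\alpha}\ln\frac{30t^2d}{\delta}.
\]
Let $S$ consist of $n$ independent examples $(x,f(x))$ with $x$ uniform. With probability at least $1-\delta$ over $S$ and the minibatches, the output $T$ of $\MB_\G(t,b,S)$ satisfies $\error_f(T)\le\opt_s+\eps$.
\end{theorem}

Since $4^h=s^{\Theta(\log s)/(\kappa\eps^2)}$, these are the bounds on $t$ and $b$ in the formal theorem of~\cite{BGLT20}, whose hidden constants also depend on $\kappa$ and $\alpha$. That theorem asks for $n=\Omega(tb_0\log t)$.

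The values of $\G$ at $0,\frac12,1$ force $\kappa\le2$ and $C\ge1$. Also $\alpha\le1$, as $\G$ is not constant. Hence
\begin{equation}\label{eq:xi}
4\xi\le\gamma\le\eps/2 .
\end{equation}

\subsection{Properties of minibatches}

\begin{fact}[Chernoff--Hoeffding bound~\cite{Hoe63}]\label{fact:ch}
Let $Z$ be the average of $m$ uniform draws, with or without replacement, from a finite population of numbers in $[0,1]$ with mean $\mu$. For all $\lambda>0$,
\[ \Pr\big[|Z-\mu|\ge\lambda\big]\le2\exp\Big(-\frac{m\lambda^2}{2\mu+\lambda}\Big). \]
\end{fact}

Consider $m$ such draws from a labeled population, and a subset $A$ of density $p>0$. Say that the draws \emph{represent $A$} if between $pm/2$ and $3pm/2$ of them land in $A$, and the mean label of these is within $\xi$ of the mean label of $A$. Conditioned on which draws land in $A$, they form a uniform sample from $A$. Applying Fact~\ref{fact:ch} to their number and then to their labels gives
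\begin{equation}\label{eq:rep}
\Pr[\text{the draws do not represent }A]\le2e^{-pm/10}+2e^{-\xi^2pm/6}\le4e^{-\xi^2pm/10}.
\end{equation}

\begin{lemma}[Estimates are accurate]\label{lem:sample}
In the setting of Theorem~\ref{thm:formal}, with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] every value $\LG_B(\ell,i)$ computed at a depth $|\ell|<h$ is within $\gamma$ of $\LG_f(\ell,i)$;
\item[(ii)] $\error_f(T)\le\error_f(T^*)+4\xi$ for every tree $T^*$ obtained by relabeling the leaves of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The nodes that the algorithm visits depend on $S$, so we treat $S$ first and the minibatches afterwards. Let $\rho=e^{-\xi^2b_0/40}=\delta/(30t^2d)$, and consider three events.

\smallskip\noindent
(a) \emph{Every tree $U$ of size at most $t$ has $|\error_S(U)-\error_f(U)|\le\xi$.} Listing nodes in preorder shows that there are at most $(3d)^{2t}$ such trees. Each fails with probability at most $2e^{-\xi^2n/3}\le2\rho^{2t}$, for a total of at most $6d\rho$.

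\smallskip\noindent
(b) \emph{$S$ represents every subcube of depth at most $h$.} There are at most $(3d)^h$ of these. As $2^{-h}n\ge hb_0$, each fails with probability at most $4\rho^h$ by~\eqref{eq:rep}, for a total of at most $12d\rho$.

\smallskip\noindent
(c) \emph{Whenever a minibatch $B$ is drawn for a node $\ell$, we have $|\mu_B(u)-\mu_S(u)|\le\xi$ for $u=\ell$ and, if $|\ell|<h$, also for all halves $u=\ell_i^\pm$.} Condition on an $S$ satisfying (b) and on all earlier minibatches. If $B$ contains all the examples in $\ell$, there is nothing to prove. Otherwise, by (b), each $u$ in question holds at least a quarter of the examples in $\ell$, so it fails with probability at most $4\rho$ by~\eqref{eq:rep}. There are at most $t^2$ minibatches and at most $3d$ choices of $u$ for each, for a total of at most $12t^2d\rho$.

\smallskip
So all three events hold except with probability $30t^2d\rho=\delta$. By (b) and (c), the three means in each local gain in (i) are within $2\xi$ of their true values. The local gain is therefore off by at most $2C(2\xi)^\alpha=\gamma$, which proves (i).

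By (c), a leaf $\ell$ receives the minority label of its training examples only if $|\mu_S(\ell)-\frac12|\le\xi$. Hence $\error_S(T)\le\error_S(T^*)+2\xi$. Applying (a) to $T$ and to $T^*$ proves (ii).
\end{proof}

\subsection{Properties of the greedy tree}

The next lemma is the main step. It does not use monotonicity or randomness.

\begin{lemma}[Some pruning has small gain]\label{lem:cut}
Suppose that $t\ge4^h$ and that conclusion (i) of Lemma~\ref{lem:sample} holds. Then $T$ has a pruning $P$, of depth less than $h$, with $\E_{v\sim P}[\gain(v)]\le3\gamma$.
\end{lemma}

\begin{proof}
A tree with at least $4^h$ leaves has depth at least $2h$. So at some point the algorithm splits a leaf of depth $2h-1$. Let $T'$ be the tree just before that split. Estimated local gains are at most $1$, so the winning score in this iteration is at most $2^{1-2h}$.

\emph{Leaves of $T'$.} A leaf $v$ of depth less than $h\le D$ is scored in this iteration. Its estimated local gains are therefore at most $2^{|v|}\cdot2^{1-2h}\le2^{-h}\le\gamma$. By (i),
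\begin{equation}\label{eq:leaf}
\gain(v)\le2\gamma .
\end{equation}

\emph{Internal nodes of $T'$.} An internal node $v$ of depth less than $h$ was split on a coordinate $i_v$ of largest estimated local gain. By (i),
\begin{equation}\label{eq:internal}
\gain(v)\le\LG_f(v,i_v)+2\gamma .
\end{equation}

\emph{Choosing the level.} Let $W_k$ be the sum of $2^{-k}\,\LG_f(v,i_v)$ over the internal nodes $v$ of $T'$ at depth $k$. Let $P_k$ be $T'$ cut off at depth $k$. By the definition of local gain,
\[ W_k=\E_{v\sim P_k}[\G(\mu_f(v))]-\E_{v\sim P_{k+1}}[\G(\mu_f(v))]. \]
So $W_0+\dots+W_{h-1}$ telescopes to at most $1$, and some $k<h$ has $W_k\le1/h\le\gamma$. Take $P=P_k$. Each leaf of $P$ is a leaf of $T'$ or an internal node of $T'$ at depth $k$. Averaging~\eqref{eq:leaf} and~\eqref{eq:internal} gives $\E_{v\sim P}[\gain(v)]\le W_k+2\gamma\le3\gamma$.
\end{proof}

We pass from gain to error as in~\cite{BLT20}, where the following bound is derived from Jain and Zhang's version~\cite{JZ11} of the OSSS inequality~\cite{OSSS05}. We prove it directly, by an induction in the manner of Lee~\cite{Lee10}.

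\begin{lemma}[Small gain implies small excess error]\label{lem:osss}
Let $f$ be monotone and $\G$ be $\kappa$-strongly concave. For every subcube $v$ with a free coordinate and every decision tree $g$ of size at most $s$,
\[
\min\{\mu_f(v),1-\mu_f(v)\}\le\Pr_{x\in v}[f(x)\ne g(x)]+\log s\cdot\sqrt{\frac{\gain(v)}{2\kappa}} .
\]
\end{lemma}

\begin{proof}
All expectations are over uniform $x\in v$. Let $I=\sqrt{2\,\gain(v)/\kappa}$. For a free coordinate $i$, let $f_\pm$ be $f$ with $x_i$ set to $\pm1$. By monotonicity $f_+-f_-$ does not change sign, so strong concavity gives
\[ \E|f_+-f_-|=|\mu_f(v_i^+)-\mu_f(v_i^-)|\le I . \]

We claim that $\Cov(f,g)\le\frac I4\log(\mathrm{size}(g))$ for every tree $g$, and use induction on the size. Constant trees have covariance $0$. After deleting redundant queries, we may assume that the root of $g$ queries a free coordinate $i$, and that its subtrees $g_\pm$, of sizes $s_\pm$, do not query $i$. Then $g=\frac12(g_++g_-)+\frac12x_i(g_+-g_-)$, and so
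\begin{align*}
\Cov(f,g)&=\tfrac12\Cov(f,g_+)+\tfrac12\Cov(f,g_-)+\tfrac14\E[(f_+-f_-)(g_+-g_-)]\\
&\le\tfrac I4\big(\tfrac12\log s_++\tfrac12\log s_-+1\big)
=\tfrac I4\log\big(2\sqrt{s_+s_-}\big)\le\tfrac I4\log(s_++s_-).
\end{align*}
This proves the claim. With $p=\E f$ and $q=\E g$, the lemma now follows from
\[ \min\{p,1-p\}\le p(1-q)+(1-p)q=\Pr[f\ne g]+2\Cov(f,g).\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Assume the conclusions of Lemma~\ref{lem:sample}, and take $P$ from Lemma~\ref{lem:cut}. Form $T^*$ by giving each leaf of $T$ the majority value of $f$ on the leaf of $P$ that contains it. Let $g$ be a tree achieving $\opt_s$. By Lemma~\ref{lem:osss} and Jensen's inequality,
\[
\error_f(T^*)=\E_{v\sim P}\big[\min\{\mu_f(v),1-\mu_f(v)\}\big]\le\opt_s+\log s\cdot\sqrt{\frac{3\gamma}{2\kappa}}=\opt_s+\frac\eps2 .
\]
By (ii) and~\eqref{eq:xi}, $\error_f(T)\le\opt_s+\eps$.
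\end{proof}

\begin{remark}\label{rem:robust}
The conventions play no real part in this proof. It holds for any tie-breaking rule and any depth cap $D\ge h$, or with no cap. It holds if minibatches are redrawn in every iteration, since there are still at most $t^2$ of them. If $t>2^d$, the algorithm runs out of splits at the complete tree of depth $d$; then we can take $T^*=f$, and Lemma~\ref{lem:sample}(ii) alone gives the theorem.
\end{remark}

\section{Proofs of Theorems~\ref{thm:local} and~\ref{thm:est}}

Fix $S$ and the minibatches of all nodes. Run the loop of $\MB_\G$, with depth cap $D$, until no leaf can be split. Call this the \emph{global run}, and let $T_1,\dots,T_N$ be its trees, where $T_j$ has size $j$. They do not depend on $X$. Put
\[ e_j=e(T_j),\qquad t'=\min\{j: e_j\ge t\}. \]
The last tree is complete of depth $\min\{d,\lfloor D\rfloor+1\}$, so $e_N=N\ge t$ and $t'$ exists. We show that $t'$ is close to $t$, and that the local learner stops at the same point as a global run of size $t'$.

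\subsection{Estimating the size of the tree}

The size estimate of~\cite{BGLT20} is an instance of Knuth's estimator for search trees~\cite{Knu75}.

\begin{lemma}[Two checkpoints suffice]\label{lem:size}
Let $b$ be as in Theorem~\ref{thm:local}, and let $k=\max\{1,\lfloor\eta t\rfloor\}$. With probability at least $1-\delta$ over $X$, we have $t-k<t'\le t+k$.
\end{lemma}

\begin{proof}
A split never decreases the depth of the leaf containing a point, so $e_1\le e_2\le\cdots$. Thus $t'\le t-k$ implies $e_{t-k}\ge t$, while $t'>t+k$ implies $t+k<N$ and $e_{t+k}<t$. In either case $|e_j-j|\ge k$ for one of the two indices $j=t\pm k$.

Each $e_j$ is an average of $b$ independent terms in $[0,M]$, where $M=2^{D+1}=2t\log t$. Each term has mean $\sum_{\ell}2^{-|\ell|}2^{|\ell|}=j$, the sum being over the leaves of $T_j$. Since $\eta t/2\le k\le t/2$, we have $2j+k\le4t$. Fact~\ref{fact:ch}, applied after dividing by $M$, gives
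\[
\Pr\big[|e_j-j|\ge k\big]\le2\exp\Big(-\frac{bk^2}{M(2j+k)}\Big)\le2\exp\Big(-\frac{b\eta^2}{32\log t}\Big)\le\frac\delta2.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:round}
If $\eta t<1$, the lemma gives $t'\in\{t,t+1\}$. One cannot insist on $t'=t$: for $t=3$, the event $e_3<3$ has probability tending to $\frac12$ as $b$ grows. To get $t'=t$ in this range, stop when the size estimate reaches $t-\frac12$. The same proof then applies, with checkpoints $t-1$ and $t$ and deviation $\frac12\ge\eta t/2$.
\end{remark}

\subsection{Guarantees for the local learner and the estimator}

\begin{proof}[Proof of Theorems~\ref{thm:local} and~\ref{thm:est}]
Lemma~\ref{lem:size} gives the bound on $t'$. The output $T$ of $\MB_\G(t',b,S)$ is $T_{t'}$ with its leaves labeled.

Fix $x^\star$, and call a leaf \emph{active} if it contains a point of $X\cup\{x^\star\}$. We follow the global run for $j=1,\dots,t'$ and advance the local run alongside it, keeping the invariant that the local tree and $T_j$ have the same active leaves. The size estimate depends only on the active leaves, so the local loop continues while $j<t'$ and ends at $j=t'$. If a global step splits an inactive leaf, the active leaves are unchanged, and the local run waits. If it splits an active leaf, the chosen pair is the best of all pairs. It is then also the best pair at an active leaf, and the local run makes the same split next. So the invariant is preserved, and the local run outputs $T(x^\star)$.

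Every minibatch used belongs to a node on the path in $T$ of a point of $X\cup\{x^\star\}$. Each path accounts for at most $D+1$ scoring minibatches and one labeling minibatch. So at most $(b+1)(D+2)b=O(b^2\log t)$ labels are requested, which proves Theorem~\ref{thm:local}.

The tree $T$ does not depend on $x^\star$, so $\Est_\G$ returns $\error_{\Stest}(T)$. Its calls share $X$ and the minibatches, and together they use at most $b+|\Stest|$ paths of $T$. So at most $(b+|\Stest|)(D+2)b$ examples are labeled, which proves Theorem~\ref{thm:est}.
\end{proof}

\section{Conclusion}

The guarantee for minibatch top-down learning follows from looking at the tree just before one deep split and cutting it at one level. The argument needs accurate gains only on the first $h=O(\log^2s/(\kappa\eps^2))$ levels, and it shows that the depth cap matters only for the local learner. We end with two questions.
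\begin{itemize}
\item[$\circ$] Lemma~\ref{lem:cut} uses only that the scores estimate the decrease of a bounded potential. Can it give minibatch guarantees for other splitting criteria, including ones that handle non-monotone targets?
\item[$\circ$] The term $b^2\log t$ in Theorems~\ref{thm:local} and~\ref{thm:est} is spent entirely on deciding when to stop. How many labels does this decision require?
\end{itemize}

\begin{thebibliography}{BLMT22}
\small

\bibitem[BBG20]{BBG20} A.~Backurs, A.~Blum, and N.~Gupta. Active local learning. In \emph{COLT}, 2020.

\bibitem[BGLT20]{BGLT20} G.~Blanc, N.~Gupta, J.~Lange, and L.-Y.~Tan. Estimating decision tree learnability with polylogarithmic sample complexity. In \emph{NeurIPS}, 2020. arXiv:2011.01584.

\bibitem[BH18]{BH18} A.~Blum and L.~Hu. Active tolerant testing. In \emph{COLT}, 2018.

\bibitem[BLMT22]{BLMT22} G.~Blanc, J.~Lange, A.~Malik, and L.-Y.~Tan. Popular decision tree algorithms are provably noise tolerant. In \emph{ICML}, 2022. arXiv:2206.08899.

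\bibitem[BLT20]{BLT20} G.~Blanc, J.~Lange, and L.-Y.~Tan. Provable guarantees for decision tree induction: the agnostic setting. In \emph{ICML}, 2020. arXiv:2006.00743.

\bibitem[BLT22]{BLT22} G.~Blanc, J.~Lange, and L.-Y.~Tan. Reconstructing decision trees. In \emph{ICALP}, 2022. arXiv:2012.08735.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jon16]{Jon16} C.~Jones. A noisy-influence regularity lemma for Boolean functions. arXiv:1610.06950, 2016.

\bibitem[JZ11]{JZ11} R.~Jain and S.~Zhang. The influence lower bound via query elimination. \emph{Theory of Computing}, 7:147--153, 2011.

\bibitem[KM99]{KM99} M.~Kearns and Y.~Mansour. On the boosting ability of top-down decision tree learning algorithms. \emph{Journal of Computer and System Sciences}, 58:109--128, 1999.

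\bibitem[Knu75]{Knu75} D.~E.~Knuth. Estimating the efficiency of backtrack programs. \emph{Mathematics of Computation}, 29, 1975.

\bibitem[KT24]{KT24} J.~M.~Klusowski and P.~M.~Tian. Large scale prediction with decision trees. \emph{Journal of the American Statistical Association}, 119, 2024. arXiv:2104.13881.

\bibitem[KV18]{KV18} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.

\bibitem[Lee10]{Lee10} H.~K.~Lee. Decision trees and influence: an inductive proof of the OSSS inequality. \emph{Theory of Computing}, 6:81--84, 2010.

\bibitem[OSSS05]{OSSS05} R.~O'Donnell, M.~Saks, O.~Schramm, and R.~A.~Servedio. Every decision tree has an influential variable. In \emph{FOCS}, pages 31--39, 2005.

\bibitem[SGBH26]{SGBH26} A.~Soltani Moakhar, F.~Ghahremani, K.~Banihashem, and M.~Hajiaghayi. Decision tree learning on product spaces. In \emph{ICML}, 2026. arXiv:2605.12983.

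\end{thebibliography}

\end{document}
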